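# Removing the Messages from Decentralized No-Regret High-Dimensional Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Optimization (BO) of an additive function can be distributed over the nodes of a factor graph. Bardou, Thiran and Begin obtain regret $o(T)$ in this way for factors of any size, by exchanging messages before every query. We strengthen this guarantee in two ways. (i) We determine exactly when no message is needed. Let each agent set one variable and see only the noisy outputs assigned to it. If a reachability condition holds, our algorithm MuteBO has expected regret $(\bar\kappa+o(1))\sqrt T$ without messages and without knowing the kernels or the decomposition. If it fails, every message-free algorithm has linear regret. (ii) We show that the explicit constant $\bar\kappa$ is optimal even among centralized algorithms that know the model. The results hold for every factor graph and cover squared exponential, rational quadratic and Matérn ($\nu>2$) kernels.

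## 1 Introduction

In a wireless network, each access point chooses its transmission power and measures its own throughput, which also depends on its neighbors' choices. The goal is to maximize total throughput. This is a noisy black-box problem with an additive objective, in which no participant controls or observes the whole system.

Decentralized BO models each term of the sum as a Gaussian process (GP) and coordinates the participants by message passing. Early methods required a small Maximum Factor Size (MFS). Bardou, Thiran and Begin [1] proposed DuMBO to remove that requirement. Their main guarantee [1, Corollary 5.3] states that the cumulative regret satisfies $R_T/T\to0$ with high probability, whatever the MFS. Its analysis takes the decomposition and kernels as given, and each query is preceded by an iterative exchange of messages.

We ask what is lost if the messages are removed, and prove a dichotomy. Suppose that every output can affect, through a chain of agents, each agent on which it depends. Then the optimal message-free regret equals the optimal centralized regret, including the leading constant. Otherwise, no message-free algorithm has sublinear expected regret. The condition holds, for instance, in a wireless network with mutual interference.

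## 2 Background

### 2.1 State of the Art

**Decomposing** algorithms include ADD-GPUCB [2], DEC-HBO [3], the overlapping-groups method of [4], and DuMBO. The authors of [2] report an error in their regret analysis. DEC-HBO has a bound of GP-UCB type [5], namely $O(\sqrt{T\gamma_T\log T})$ with $\gamma_T$ an information gain, under an extra condition on the posterior variances of the factors. The guarantee of DuMBO is derived from that bound. Separately observed outputs are studied in a centralized setting in [6]. Our proofs use none of these results.

**Centralized** BO has sharper guarantees. In dimension one, Scarlett [7] proved bounds $\Omega(\sqrt T)$ and $O(\sqrt{T\log T})$. Iwazaki [8] obtained $\tilde O(\sqrt T)$ with high probability in any fixed dimension, for sufficiently smooth kernels. Zheng [9] obtained expected regret $O(\sqrt T\log\log T)$ for the squared exponential kernel and $\tilde O(\sqrt T)$ for Matérn kernels with $\nu>2$. Sharp constants are known for the simple regret of quadratic bandits [10]. Concentrating exploration at the start of the horizon is studied for parametric models in [11, 12].

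**Message-free** learning has been studied for finite action sets. Marden, Young and Pao [13] maximize welfare under an interdependence assumption. Menon and Baras [14] use strong connectivity of a graph that combines interactions and one-bit messages, which is the closest precedent for our condition. These are convergence results for noiseless payoffs. Boursier and Perchet [15] encode data in collisions in multiplayer bandits.

### 2.2 MuteBO (Message-Free Bayesian Optimization)

MuteBO uses the unknown objective as its communication medium. We take signalling through actions from [15], the beep abstraction from [16], and hierarchical search from work such as [17]. The final step estimates a Hessian and adapts the design to it, as in [10]. Table 1 compares the guarantees.

*Table 1: Guarantees, and what their analyses require.*

| Solution | Regret | Messages | Kernels and decomposition |
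|---|---|---|---|
| DEC-HBO [3] | $O(\sqrt{T\gamma_T\log T})$, under a variance condition | Every query | Known |
| DuMBO [1] | $o(T)$ | Every query | Known |
| PW-UCB [9] | $O(\sqrt T\log\log T)$, squared exponential kernel | Centralized | Known kernel |
| MuteBO | $(\bar\kappa+o(1))\sqrt T$, optimal | None | Unknown |

Section 3 sets up the model, Section 4 describes MuteBO, and Section 5 states the guarantees. The main proofs are in the appendices.

## 3 Problem Formulation and First Results

### 3.1 Core Assumptions

**Assumption 3.1.** On $\mathcal D=[0,1]^d$, we have $f(x)=\sum_{i=1}^n f^{(i)}(x_{\mathcal V_i})$. The nonempty sets $\mathcal V_i$ cover $\{1,\dots,d\}$, and the factors $f^{(i)}$ are independent centered GPs.

**Assumption 3.2.** Each factor has a stationary kernel with an almost everywhere positive spectral density $p_i$, and $\int|\omega|^{4+a}p_i(\omega)\,d\omega<\infty$ for some $a>0$.

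This is stronger than the kernel assumption of [1], but it includes all the examples listed there. The factor graph is unrestricted.

The factors are partitioned into $m$ blocks. Let $f_g$ be the sum of the factors in block $g$, and let its *scope* $W_g$ be the union of their variable sets. Write $\mathbf f=(f_1,\dots,f_m)$. A query $x^t$ produces the *outputs*
$$y_g^t=f_g(x^t)+\epsilon_g^t,\qquad g=1,\dots,m,$$
with independent noises $\epsilon_g^t\sim N(0,\sigma_g^2)$, where $\sigma_g>0$. The two observation models of [1] are $m=1$ and $m=n$. We put $\Delta=\max f-f$ and $R_T=\sum_{t\le T}\Delta(x^t)$.

### 3.2 Agents and the Feedback Condition

Agent $j$ chooses $x_j^t$. Output $g$ is seen by a nonempty set of agents, its *readers*. The agents share a clock. They know $d$, $m$, $T$, the noise levels, their own indices and the labels of the outputs they read.

In a *message-free* algorithm, an agent observes only those outputs. In particular, it does not observe the other coordinates of the query. A *centralized* algorithm sees all outputs and chooses all coordinates. Our lower bounds also allow shared randomness and full knowledge of the model.

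**Definition 3.3.** The *influence graph* has an arc $j\to k$ when $k$ reads an output whose scope contains $j$. The *feedback condition* holds if, for every $g$ and every $j\in W_g$, there is a directed path, possibly of length zero, from a reader of $g$ to $j$.

The condition holds in each of the following cases:

- There is one output, and all agents read it.
- Each output is read by the agents in its scope.
- Agent $j$ reads only output $j$, with $m=d$, and dependence is mutual: $j\in W_k$ if and only if $k\in W_j$. This describes the wireless example of [1].

It fails for $f=f_1(x_1)+f_2(x_1,x_2)$ when agent $j$ reads only output $j$.

### 3.3 The Regret Constant

Given a maximizer $x^*$, let $J=\{j:0<x_j^*<1\}$ and $J_g=J\cap W_g$. For a matrix $S$, we write $S_I$ for a principal submatrix and $S_I^{-1}$ for its inverse. Vectors and matrices indexed by subsets are padded with zeros when needed.

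**Definition 3.4.** The function $f$ is *$s$-regular* if

1. $\Delta(x)\ge s|x-x^*|^2$ on $\mathcal D$;
2. $x_j^*\in[s,1-s]$ for $j\in J$, and $|\partial_jf(x^*)|\ge s$ for $j\notin J$.

Almost surely, $f$ is $s$-regular for some $s>0$ (Lemma B.2). Then $H=-(\nabla^2f(x^*))_J\succeq2sI$. Define
$$\Phi_H(S)=\frac12\operatorname{tr}(HS)+\frac12\sum_{g}\sigma_g^2\operatorname{tr}\big((H^{-1})_{J_g}S_{J_g}^{-1}\big),\qquad \kappa=\kappa(H)=\inf_{S\succ0}\Phi_H(S). \tag{1}$$
Empty index sets contribute zero. We set $\bar\kappa=\mathbb E\kappa$.

The first term is the cost of exploring near $x^*$ with scatter matrix $\sqrt T\,S$. The second is the cost of the remaining uncertainty about the gradients of the outputs. By Schur complements, (1) is a semidefinite program of size polynomial in $d$ and $m$. Appendix A proves the following bounds.

**Proposition 3.5.** For every $H\succ0$,
$$\Big(\sum_g\sigma_g^2|J_g|^2\Big)^{1/2}\le\kappa(H)\le\min\Big\{\sum_g\sigma_g|J_g|,\ \Big(|J|\sum_g\sigma_g^2|J_g|\Big)^{1/2}\Big\}.$$

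A single output thus gives $\kappa=\sigma_1|J|$. Separately observed factors with MFS $\bar d$ give $\kappa\le(d\bar d\sum_g\sigma_g^2)^{1/2}$.

## 4 MuteBO

We describe the algorithm for large $T$. For small $T$, any rule will do. Put
$$L=\log T,\qquad \tau=T^{-1/4},\qquad M=\lceil T^{1/4}\rceil,\qquad \sigma=\sum_g\sigma_g.$$

### 4.1 Signalling Through the Objective

A *slot* of agent $j$ consists of six blocks of $M$ rounds, numbered $k=0,\dots,5$. The other agents play $0$. To *beep*, agent $j$ plays $k/5$ in block $k$. Otherwise it also plays $0$. A reader *hears* a beep on output $g$ if some block average differs from that of block $0$ by more than $\sigma_gL/\sqrt M$. We use several signal levels because the response to a single level is too often weak under the prior.

To *flood* one bit from a source, the agents make $d$ sweeps, each containing one slot per agent. An agent beeps if it is the source and the bit is $1$, or if it has already heard a beep during this flood. When hearing is correct, a $1$ reaches exactly the descendants of the source in the influence graph. Every agent counts as its own ancestor and descendant.

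### 4.2 Discovering the Decomposition

The agents begin with a fixed schedule.

1. Each agent beeps once. The readers of $g$ learn $W_g$.
2. Each agent floods a $1$. Every agent learns its ancestors.
3. Each agent floods the indicator vector of its ancestors. Every agent learns its strongly connected component, which we call its *team*.

From now on, an agent retains only the outputs it reads whose scopes lie in its team. For each $g$, it floods the indicator vector of $W_g$ if it retains $g$, and the zero vector otherwise. The lowest-indexed agent retaining $g$ becomes its *speaker*.

The feedback condition makes this procedure sound. If $j,j'\in W_g$, some reader $k$ of $g$ has a path to $j'$, and both $j\to k$ and $j'\to k$ are arcs. Hence $W_g$ lies in one team, and this team contains a reader of $g$. It follows that every arc inside a team is carried by a retained output, and that teams do not affect each other's retained outputs.

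The teams therefore solve independent problems. We describe one team and write $d$ for its size.

### 4.3 Optimization

In a *batch* of length $N$ at $x$, the team plays $x$ for $N$ rounds. Each speaker then floods its average $\hat f_g(x)$, clipped to $[-T,T]$ and rounded to a multiple of $1/T$. This takes $O(L)$ bits. Every member computes $\hat f=\sum_g\hat f_g$ and makes the same deterministic decisions.

The routine $\mathrm{Race}(P,\varepsilon)$ acts on a finite set $P$ in stages $b=0,1,\dots$, with $c_b=\sigma L2^{-b}$. In stage $b$, it runs a batch of length $4^b$ at each remaining point. It then drops the points whose estimate is more than $2c_b+\varepsilon$ below the largest estimate of that stage. It returns the remaining points after the first stage with $c_b\le\varepsilon$.

Set
$$w=L^{d+2},\qquad s=w^{-3},\qquad r_\ell=3^{-\ell},\qquad \varepsilon_\ell=dLr_\ell^2,$$
and let $\ell_1$ be the first level with $r_\ell\le w\tau$.

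**Step 1 (search).** Start from $P_0=\{0,1\}^d$. For $\ell=0,\dots,\ell_1$, let
$$P'_\ell=\mathrm{Race}(P_\ell,\varepsilon_\ell),\qquad P_{\ell+1}=\big(P'_\ell+r_{\ell+1}\{-1,0,1\}^d\big)\cap\mathcal D.$$
Choose $z\in P'_{\ell_1}$.

**Step 2 (curvature).** Let $\hat J=\{j:s/2\le z_j\le1-s/2\}$ and $\delta=T^{-1/20}$. Using batches of length $\lceil T^{1/3}\rceil$, form the symmetric matrix
$$\hat H_{jk}=-\frac1{4\delta^2}\sum_{a,b\in\{\pm1\}}ab\,\hat f(z+a\delta e_j+b\delta e_k),\qquad j\le k\text{ in }\hat J.$$
If $\hat J$ is empty or $\hat H\not\succeq sI$, play $z$ until the end.

**Step 3 (Newton step).** With $\hat J_g=\hat J\cap W_g$ in (1), find $\hat S\succ0$ such that $\Phi_{\hat H}(\hat S)\le\kappa(\hat H)+1/L$. Factor it as $\hat S=\sum_{k=1}^{|\hat J|}v_kv_k^\top$. Let $N=\lceil T/w^3\rceil$, and define $\rho$ by $2N\rho^2=\sqrt T$. Run batches of length $N$ at the points $z\pm\rho v_k$, and compute
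$$\hat\gamma=\sum_g\hat S_{\hat J_g}^{-1}\sum_k(v_k)_{\hat J_g}\frac{\hat f_g(z+\rho v_k)-\hat f_g(z-\rho v_k)}{2\rho}. \tag{2}$$
Let $\hat x$ be the projection of $z+\hat H^{-1}\hat\gamma$ onto $\mathcal D$.

**Step 4 (validation).** Run $\mathrm{Race}(\{z,\hat x\},\varepsilon_{\ell_1})$. Play $\hat x$ until the end if it is returned, and $z$ otherwise.

Each candidate has a unique parent and can be generated just before its first batch. An agent therefore performs $T\cdot\mathrm{poly}(d,m)$ arithmetic operations and solves one semidefinite program. No global maximization oracle is used.

## 5 Asymptotic Optimality

Assumptions 3.1 and 3.2 hold throughout this section, and the model is fixed as $T\to\infty$. We first bound the regret of MuteBO. The proof is in Appendix C.

**Theorem 5.1.** Under the feedback condition, MuteBO satisfies
$$\mathbb ER_T\le\big(\bar\kappa+O(1/\log T)\big)\sqrt T.$$
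Moreover, $\limsup_T\mathbb E[R_T\mid\mathbf f]/\sqrt T\le\kappa$ almost surely.

Neither messages nor knowledge of the model can improve the constant. The proof is in Appendix D.

**Theorem 5.2.** For every sequence of centralized algorithms indexed by $T$, and every Borel set $\Gamma\subseteq C^2(\mathcal D)^m$,
$$\liminf_T\ \mathbb E[R_T\mathbf 1_\Gamma(\mathbf f)]/\sqrt T\ge\mathbb E[\kappa\mathbf 1_\Gamma(\mathbf f)].$$
In particular, $\limsup_T\mathbb E[R_T\mid\mathbf f]/\sqrt T\ge\kappa$ almost surely.

We now turn to necessity. Let $A$ be a set of agents with no incoming arc from its complement. Let $U(A)$ consist of the agents of $A$ that belong to the scope of an output read by nobody in $A$. The next result, proved in Appendix E, also covers algorithms that send messages.

**Theorem 5.3.** Suppose $U=U(A)$ is nonempty. There is $c>0$, depending only on the model, with the following property. If the record of all messages entering $A$, including their timing, takes at most $2^B$ values, then
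$$\mathbb ER_T\ge c\,T\,4^{-B/|U|}.$$

Regret $O(\sqrt T)$ then requires $B\ge\frac{|U|}4\log_2T-O(1)$. Together, the three theorems give our main result.

**Corollary 5.4.** Let $V_T^{\rm free}$ and $V_T^{\rm cent}$ be the infima of $\mathbb ER_T$ over message-free and centralized algorithms. Then $0<\bar\kappa<\infty$, and the following hold.

1. If the feedback condition holds, then $V_T^{\rm free}\sim V_T^{\rm cent}\sim\bar\kappa\sqrt T$. There is also a message-free algorithm that does not know the horizon and has $R_T=O(\sqrt T\log^2T)$ almost surely.
2. If the feedback condition fails, then $V_T^{\rm free}=\Theta(T)$.

*Proof.* With positive probability, the maximizer is interior (Lemma B.1 and fact (G1) below). Proposition 3.5 then gives $0<\bar\kappa<\infty$.

The equivalences follow from Theorems 5.1 and 5.2. For an unknown horizon, restart MuteBO at each time $2^k$ with horizon $2^k$. Then $\mathbb ER_{2^k}=O(2^{k/2})$. By Markov's inequality and the Borel–Cantelli lemma, $R_{2^k}\le k^22^{k/2}$ for all large $k$, almost surely. The claim follows because $R_T$ is nondecreasing.

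If the condition fails for $g$ and $j\in W_g$, let $A$ be the set of ancestors of $j$. Then $j\in U(A)$, and Theorem 5.3 applies with $B=0$. The matching upper bound is $2T\,\mathbb E\|f\|_\infty$. ∎

## 6 Conclusion

For additive GP objectives with any factor graph, removing all messages either leaves the leading term of the optimal regret unchanged or makes the regret linear. Reachability in the influence graph decides which case occurs.

The upper bound is asymptotic. Its remainder is not uniform in $d$, the parameters of MuteBO were chosen for the proof, and we make no claim about small budgets. We leave open the case of agents without a shared clock, and the exact number of bits needed when the feedback condition fails.

## References

[1] A. Bardou, P. Thiran, T. Begin. Relaxing the additivity constraints in decentralized no-regret high-dimensional Bayesian optimization. arXiv:2305.19838, 2023.

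[2] K. Kandasamy, J. Schneider, B. Póczos. High dimensional Bayesian optimisation and bandits via additive models. ICML, 2015. Revised version, arXiv:1503.01673.

[3] T. N. Hoang, Q. M. Hoang, R. Ouyang, K. H. Low. Decentralized high-dimensional Bayesian optimization with factor graphs. AAAI, 2018.

[4] P. Rolland, J. Scarlett, I. Bogunovic, V. Cevher. High-dimensional Bayesian optimization via additive models with overlapping groups. AISTATS, 2018.

[5] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. ICML, 2010.

[6] K. Wang, B. Wilder, S. Suen, B. Dilkina, M. Tambe. Harnessing heterogeneity: learning from decomposed feedback in Bayesian modeling. arXiv:2107.03003, 2021.

[7] J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. ICML, 2018.

[8] S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. NeurIPS, 2025.

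[9] Y. Zheng. Posterior-width UCB: nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.

[10] Q. Yu, Y. Wang, B. Huang, Q. Lei, J. D. Lee. Sample complexity for quadratic bandits: Hessian dependent bounds and optimal algorithms. NeurIPS, 2023.

[11] K. Colin, H. Hjalmarsson, X. Bombois. Optimal exploration strategies for finite horizon regret minimization in some adaptive control problems. arXiv:2211.07949, 2022.

[12] Information-exploration trade-off under identification: sharp regret constants and probe-variance caps. arXiv:2612.11287, 2026.

[13] J. R. Marden, H. P. Young, L. Y. Pao. Achieving Pareto optimality through distributed learning. SIAM J. Control Optim., 2014.

[14] A. Menon, J. S. Baras. A distributed learning algorithm with bit-valued communications for multi-agent welfare optimization. IEEE CDC, 2013.

[15] E. Boursier, V. Perchet. SIC-MMAB: synchronisation involves communication in multiplayer multi-armed bandits. NeurIPS, 2019.

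[16] A. Cornejo, F. Kuhn. Deploying wireless networks with beeps. DISC, 2010.

[17] R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. NeurIPS, 2011.

[18] V. I. Bogachev. *Gaussian Measures*. AMS, 1998.

[19] M. G. Crandall, H. Ishii, P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. Bull. AMS, 1992.

[20] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

## A Bounds on the Regret Constant

*Proof of Proposition 3.5.* Let $E_g:\mathbb R^{J_g}\to\mathbb R^J$ be the coordinate inclusion. The matrix $U_g=H^{-1/2}E_g((H^{-1})_{J_g})^{-1/2}$ has orthonormal columns. With $X=H^{1/2}SH^{1/2}$,
$$2\Phi_H(S)=\operatorname{tr}X+\sum_g\sigma_g^2\operatorname{tr}\big((U_g^\top XU_g)^{-1}\big).$$
By Cauchy–Schwarz, the last trace is at least $|J_g|^2/\operatorname{tr}X$. Minimizing over $\operatorname{tr}X$ gives the lower bound.

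The matrix $X=\sum_g\sigma_gU_gU_g^\top$ is positive definite because the sets $J_g$ cover $J$. It satisfies $U_g^\top XU_g\succeq\sigma_gI$, which gives the first upper bound. Optimizing over multiples of $I$ gives the second. ∎

## B Properties of the Prior

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the model and may change between occurrences.

By Assumption 3.2 and Kolmogorov's criterion, the paths are in $C^{2,\alpha}(\mathcal D)$ for some $\alpha\in(0,1)$. Put $\|\mathbf f\|=\sum_g\|f_g\|_{C^{2,\alpha}}$, using Euclidean norms for gradients and operator norms for Hessians. Fernique's theorem gives $\Pr(\|\mathbf f\|>v)\le Ce^{-cv^2}$.

The covariance of $\nabla f(x)$ is $\sum_i\int\omega\omega^\top p_i(\omega)\,d\omega\succ0$, independently of $x$. Hence, for every $x$ and every index set $I$,
$$\Pr\big(|\partial_jf(x)|\le v\text{ for all }j\in I\big)\le(Cv)^{|I|}. \tag{3}$$

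We use three standard facts [18] about a centered Gaussian element $X$ of a separable Banach space, with Cameron–Martin space $\mathcal H$.

- **(G1)** The support of $X$ is the closure of $\mathcal H$.
- **(G2)** For $h\in\mathcal H$, the law of $X+\tau h$ tends to that of $X$ in total variation as $\tau\to0$.
- **(G3)** For linearly independent $h_1,\dots,h_p\in\mathcal H$, we can write $X=X^0+\sum_k\xi_kh_k$, where $\xi$ is a nondegenerate Gaussian vector independent of $X^0$.

Let $\mathcal H_g^0$ be the countable set of rational combinations of kernel sections, at rational points, of the factors in block $g$. It lies in the Cameron–Martin spaces of $f_g$ and of $f$. Placed in coordinate $g$, it also lies in that of $\mathbf f$.

**Lemma B.1.** For $j\in W_g$, the $C^2$ closure of $\mathcal H_g^0$ contains every $C^2$ function of $x_j$ alone.

*Proof.* Take a factor of block $g$ that involves $x_j$, with kernel $k$ and spectral density $p$. We show that its sections span a dense subspace of $C^2$ on its cube.

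Let $\Lambda$ be a continuous linear functional that vanishes on all sections, and let $e_\omega(x)=e^{i\omega\cdot x}$. Then
$$0=\Lambda k(\cdot,x)=\int\Lambda(e_\omega)e_{-\omega}(x)p(\omega)\,d\omega.$$
Since $\|e_\omega\|_{C^2}\le C(1+|\omega|^2)$, this integral converges in $C^2$. Applying $\Lambda$ again gives $\int|\Lambda e_\omega|^2p=0$, so $\Lambda e_\omega=0$ for all $\omega$. Differentiating at $\omega=0$ shows that $\Lambda$ vanishes on polynomials, which are dense. The Hahn–Banach theorem gives the density claim. Rational points and coefficients suffice by continuity. ∎

The first half of the next proof adapts the argument behind Jensen's lemma [19, Lemma A.3].

**Lemma B.2.** For $L\ge1$ and $0<s\le1$,
$$\Pr(\|\mathbf f\|\le L,\ f\text{ is not }s\text{-regular})\le CL^ds.$$
Consequently, $f$ is almost surely $s$-regular for some $s>0$.

*Proof.* *Condition 1.* By Lemma B.1, there is a map $\psi=(\psi_1,\dots,\psi_d)$, with components in the Cameron–Martin space of $f$, so close to the identity that $|\psi(x)-\psi(y)|\ge|x-y|/2$. By (G3), write $f=f^0+\xi\cdot\psi$, and condition on $f^0$.

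Let $\Xi$ be the set of vectors $p+8s\psi(x)$, where $p\in\mathbb R^d$ and $x$ maximizes $F_p=f^0+p\cdot\psi+4s|\psi|^2$. It is closed because $\mathcal D$ is compact. If $\xi=p+8s\psi(x)$ is such a vector, then
$$f(y)=F_p(y)-4s|\psi(y)-\psi(x)|^2+4s|\psi(x)|^2.$$
Thus $f(x)-f(y)\ge s|x-y|^2$ for all $y$, which is condition 1.

For two such pairs, optimality gives $(p-p')\cdot(\psi(x)-\psi(x'))\ge0$, and hence $|\xi-\xi'|\ge|p-p'|$. So $\xi\mapsto p$ is a well-defined 1-Lipschitz map from $\Xi$ onto $\mathbb R^d$. It moves points by at most $Cs$.

Let $q$ be the density of $\xi$, and let $q_-(p)=\inf_{|v|\le Cs}q(p+v)$. For each $t>0$, the image of $\Xi\cap\{q>t\}$ contains $\{q_->t\}$. A 1-Lipschitz map does not increase volume, so integrating over $t$ gives
$$\Pr(\xi\in\Xi\mid f^0)\ge\int q_-\ge1-Cs.$$
The last step uses the integrability of $p\mapsto\sup_{|v|\le C}|\nabla q(p+v)|$.

*Condition 2.* Suppose it fails at $j$. Then $x_j^*$ is within $s$ of $\{0,1\}$, and $|\partial_jf(x^*)|<s$. Put $I=J\setminus\{j\}$. Round $x_j^*$ to the nearest endpoint, and round the coordinates in $I$ down to multiples of $s$. The resulting point $x$ has $|\partial_kf(x)|\le CLs$ for all $k\in I\cup\{j\}$.

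For given $I$ and $j$, there are at most $Cs^{-|I|}$ possible points. By (3), each has this property with probability at most $(CLs)^{|I|+1}$. A union bound gives the inequality. Letting $s\to0$ and then $L\to\infty$ gives the last claim. ∎

Let $G_\ell=r_\ell\mathbb Z^d\cap\mathcal D$, and define
$$\mathcal N=\sum_{\ell\le\ell_1}\#\{x\in G_\ell:\Delta(x)\le6\varepsilon_\ell\}.$$
Averaging such a count over the prior is also a key step in [9].

**Lemma B.3.** With $L=\log T$, we have $\mathbb E[\mathcal N\mathbf 1_{\|\mathbf f\|\le L}]\le CL^{d+1}$.

*Proof.* Suppose $x$ is counted at level $\ell$ and $0<x_j<1$. Both points $x\pm r_\ell e_j$ lie in $\mathcal D$, so $r_\ell|\partial_jf(x)|-Lr_\ell^2/2\le\Delta(x)$. Hence $|\partial_jf(x)|\le CLr_\ell$.

At most $3^dr_\ell^{-k}$ grid points have exactly $k$ interior coordinates. By (3), each level contributes at most $CL^d$. There are $O(L)$ levels. ∎

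## C Regret of MuteBO

This appendix proves Theorem 5.1. Throughout, $T$ exceeds a threshold that depends only on the model. The notation $O(T^{-c})$ absorbs powers of $L$.

Define the *ideal run* on the same noise sequence as follows. Every hearing decision is replaced by the correct one: a beep is heard on $g$ exactly when the owner of the slot beeps and belongs to $W_g$. The steps are completed even if they go past time $T$. The final point $x^\dagger$ is then played $T$ times.

Let $\mathcal E$ be the event that, in every block or batch of the ideal run, each output $g$ has average noise at most $\sigma_gL/(2\sqrt{N'})$ in absolute value, where $N'$ is the length of that block or batch. There are at most $T^C$ blocks and batches, and the start and length of each are determined by the past. Therefore
$$\Pr(\mathcal E^c\mid\mathbf f)\le T^Ce^{-L^2/8}. \tag{4}$$

Call $\mathbf f$ *audible* if, for all $g$ and $j\in W_g$,
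$$\max_{1\le k\le5}|f_g(ke_j/5)-f_g(0)|>2\sigma_gL/\sqrt M.$$

**Lemma C.1.** If $\mathbf f$ is audible and $\mathcal E$ holds, the real and ideal runs agree up to time $T$. Audibility fails with probability at most $CL^5T^{-5/8}$. Almost surely, it holds for all large $T$.

*Proof.* On $\mathcal E$, noise changes a difference of block averages by at most $\sigma_gL/\sqrt M$. The noiseless differences vanish unless an agent in $W_g$ beeps. In that case, one of them exceeds twice this amount. The first claim follows by induction over slots.

A kernel with positive spectral density is strictly positive definite. The five differences therefore form a nondegenerate Gaussian vector, whose law does not depend on $T$. Its density is bounded, which gives the other claims. ∎

Regret is additive over teams. So is $\kappa$: the matrix $H$ is block diagonal, each $J_g$ lies in one block, and (1) splits over the diagonal blocks of $S$. Each team's problem satisfies Assumptions 3.1 and 3.2. It thus suffices to analyze the ideal run of one team.

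In the next three lemmas, assume that $\mathcal E$ holds and $\|\mathbf f\|\le L$. Stage $b\ge1$ of a race is run only if $2^b<2\sigma L/\varepsilon$. Hence every race has $O(L)$ stages, and every batch has length $N'\le T$. Clipping is inactive. Including rounding, each announced value has error at most $\sigma_gL/\sqrt{N'}$.

**Lemma C.2.** Consider $\mathrm{Race}(P,\varepsilon)$ with $\varepsilon=\varepsilon_\ell$, $\ell\le\ell_1$, and $\min_P\Delta\le6\varepsilon$.

1. A point is dropped only if another point of $P$ is better by more than $\varepsilon$.
2. Every returned point has $\Delta\le\min_P\Delta+5\varepsilon$.
3. The batches incur regret at most $C|P|Lw^{-2}\sqrt T$.

*Proof.* The estimates in stage $b$ have error at most $c_b$, which proves claim 1. A best point of $P$ thus remains. Every survivor of stage $b$ therefore has $\Delta\le\min_P\Delta+4c_b+\varepsilon$, which proves claim 2.

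Stage $0$ costs at most $2L$ per point. Stage $b\ge1$ requires $c_{b-1}>\varepsilon$, so it costs at most $4^b\cdot11c_{b-1}=22\sigma L2^b$ per point. The total per point is at most $CL^2/\varepsilon\le CLr_{\ell_1}^{-2}$. Finally, $r_{\ell_1}>w\tau/3$. ∎

**Lemma C.3.** The following hold.

1. Apart from the batches of Step 3 and the final $T$ rounds, the regret is at most $C\mathcal NLw^{-2}\sqrt T$.
2. If Step 3 is reached, its batches cost at most $\sqrt T\,(\frac12\operatorname{tr}(\hat H\hat S)+C/L)\le C\sqrt T$.
3. Both $\Delta(z)$ and $\Delta(x^\dagger)$ are at most $CLw^2\tau^2$. If Step 3 is reached, then $\Delta(x^\dagger)\le\Delta(\hat x)$.

*Proof.* Let $p_{\ell_1}$ be a nearest point of $G_{\ell_1}$ to a maximizer $x^*$. For $\ell<\ell_1$, let $p_\ell$ be the nearest point of $G_\ell$ to $p_{\ell+1}$. Then $|p_\ell-p_{\ell+1}|_\infty\le r_{\ell+1}$ and $|p_\ell-x^*|_\infty\le r_\ell/2$.

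In particular, $p_\ell$ agrees with $x^*$ outside $J$. The linear Taylor term vanishes, so $\Delta(p_\ell)\le\varepsilon_\ell$. By induction and Lemma C.2, $p_\ell\in P'_\ell$, and every point of $P'_\ell$ has $\Delta\le6\varepsilon_\ell$. It follows that $\mathcal N\ge1$ and $\sum_{\ell\le\ell_1}|P_\ell|\le C\mathcal N$. Applying Lemma C.2 to Step 4 gives claim 3.

The batches of the races cost at most $C\mathcal NLw^{-2}\sqrt T$, and those of Step 2 at most $CLT^{1/3}$. There are at most $C\mathcal NL$ batches in all. Each is followed by at most $CML$ signalling rounds, which cost at most $2L$ each. Signalling, including Section 4.2, thus costs at most $C\mathcal NL^3T^{1/4}$. This proves claim 1.

Taylor's formula gives
$$\|\hat H+(\nabla^2f(z))_{\hat J}\|\le CL(\delta^\alpha+T^{-1/6}\delta^{-2})=O(T^{-c}). \tag{5}$$
In Step 3, we have $sI\preceq\hat H\preceq2LI$, and $\Phi_{\hat H}(\hat S)\le C$ by Proposition 3.5. Hence
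$$\operatorname{tr}\hat S\le C/s,\qquad \operatorname{tr}\hat S_{\hat J_g}^{-1}\le CL,\qquad \rho|v_k|\le Cw^3\tau. \tag{6}$$
All probes of Steps 2 and 3 lie in $\mathcal D$, since $2\delta$ and $\rho|v_k|$ are less than $s/2$. Linear terms cancel between $z+\rho v_k$ and $z-\rho v_k$. The batches of Step 3 therefore cost
$$2N|\hat J|\Delta(z)+N\rho^2\operatorname{tr}(\hat H\hat S)+O(T^{1/2-c}).$$
Here $N\Delta(z)\le CL\sqrt T/w$ and $N\rho^2=\sqrt T/2$, which proves claim 2. ∎

Let $\tau Z$ be the expression (2) with each $\hat f_g$ replaced by the unrounded noise average of its batch. Each difference quotient of noise has variance $\sigma_g^2/(2N\rho^2)=\sigma_g^2\tau^2$. Given $\mathbf f$ and the history before Step 3, and without conditioning on $\mathcal E$, we thus have
$$Z\sim N\Big(0,\sum_g\sigma_g^2\hat S_{\hat J_g}^{-1}\Big). \tag{7}$$

**Lemma C.4.** If $f$ is also $s$-regular with $s=w^{-3}$, then $\hat J=J$ and Step 3 is reached. Moreover,
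$$\kappa(\hat H)\le\kappa+O(T^{-c}),\qquad T\Delta(\hat x)=\sqrt T\,\big(\tfrac12Z^\top\hat H^{-1}Z+O(T^{-c})\big).$$
The exception is $J=\emptyset$, in which case $x^\dagger=x^*$.

*Proof.* Put $u=z-x^*$. Regularity and Lemma C.3 give $|u|\le\tau L^C$. First-order optimality gives
$$s\sum_{j\notin J}|u_j|\le\Delta(z)+L|u|^2/2\le\tau^2L^C.$$
So $|u_j|<r_{\ell_1}$ for $j\notin J$. Since $z_j$ and $x_j^*$ are both grid values, $u_j=0$. Also $|u|<s/2$, so $\hat J=J$. This settles the case $J=\emptyset$.

Otherwise, (5) and Hölder continuity give $\hat H=H+O(T^{-c})$. As $H\succeq2sI$, Step 3 is reached, and $(1-\eta)H\preceq\hat H\preceq(1+\eta)H$ with $\eta=O(T^{-c})$. Thus $\Phi_{\hat H}\le\Phi_H/(1-\eta)$, which bounds $\kappa(\hat H)$.

Apart from noise, each quotient in (2) equals $(v_k)_{J_g}\cdot\nabla_{J_g}f_g(z)$, up to an error
$$C\big(L(w^3\tau)^{2+\alpha}+1/T\big)/\rho=O(\tau T^{-c}).$$
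Since $\sum_k(v_k)_{J_g}(v_k)_{J_g}^\top=\hat S_{J_g}$, (6) gives $\hat\gamma=\nabla_Jf(z)+\tau Z+O(\tau T^{-c})$. We also have $\nabla_Jf(z)=-Hu+O(\tau T^{-c})$. Hence
$$z+\hat H^{-1}\hat\gamma-x^*=\tau\hat H^{-1}Z+O(\tau T^{-c}).$$
This vector is supported on $J$, and $|Z|\le L^C$ on $\mathcal E$. The projection is therefore inactive. A Taylor expansion at $x^*$ finishes the proof. ∎

*Proof of Theorem 5.1.* Suppose $\mathbf f$ is audible, $\|\mathbf f\|\le L$, and $f$ is $s$-regular. If $J\ne\emptyset$, put
$$Y=\tfrac12\operatorname{tr}(\hat H\hat S)+\tfrac12Z^\top\hat H^{-1}Z\ge0.$$
Let $\mathcal E'\supseteq\mathcal E$ impose the noise bounds only before Step 3. The conclusions about $\hat J$ and $\hat H$ above use only $\mathcal E'$. By (7),
$$\mathbb E[Y\mathbf 1_{\mathcal E}\mid\mathbf f]\le\mathbb E[\Phi_{\hat H}(\hat S)\mathbf 1_{\mathcal E'}\mid\mathbf f]\le\kappa+C/L.$$
Whether or not $J$ is empty, (4) and Lemmas C.1, C.3 and C.4 now give
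$$\mathbb E[R_T\mid\mathbf f]\le\sqrt T\,\big(\kappa+C/L+C\mathcal NLw^{-2}\big). \tag{8}$$

Almost every $\mathbf f$ meets these hypotheses for all large $T$. Its quadratic growth gives $\mathcal N=O(L^{d/2+1})$, with a constant depending on $f$. This proves the almost sure claim.

For the expectation, Lemma B.3 bounds the mean of the last term of (8) by $C\sqrt T/L$. Three cases remain.

- If only $s$-regularity fails, Lemma C.3 gives (8) with $CLw^2$ in place of $\kappa$. By Lemma B.2, the extra contribution is at most $CL^{d+1}w^2s\sqrt T=C\sqrt T/L$.
- Inaudible functions with $\|\mathbf f\|\le L$ contribute at most $CL^6T^{3/8}$.
- Functions with $\|\mathbf f\|>L$ contribute at most $2T\,\mathbb E[\|\mathbf f\|\mathbf 1_{\|\mathbf f\|>L}]=o(1)$. ∎

## D Centralized Lower Bound

This appendix proves Theorem 5.2 by the local perturbation method of Hájek and Le Cam [20, Chapter 8]. The perturbations must respect the additive structure, so we build them from functions of one variable.

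In the next two lemmas, $\mathbf f\in C^2(\mathcal D)^m$ is fixed, $f$ is $s$-regular for some $s>0$, and $J\neq\emptyset$. Constants $C$ may depend on $\mathbf f$. We write $u=x-x^*$ and $|v|_H^2=v^\top Hv$.

**Lemma D.1.** For each $\varepsilon\in(0,1)$, there is a smooth function $\chi$ with $|\chi(t)|\le|t|$ and $\chi'(0)=1-\varepsilon$, such that $\varphi(x)=(\chi(u_j))_{j\in J}$ satisfies
$$\Delta(x)\ge\tfrac12|\varphi(x)|_H^2+\lambda|u|^2\quad\text{on }\mathcal D,\qquad\text{where }\lambda=\varepsilon s/2.$$

*Proof.* As $u\to0$,
$$\Delta(x)\ge s|u_{J^c}|+\tfrac12|u_J|_H^2-C|u||u_{J^c}|-o(|u|^2).$$
Since also $\Delta\ge s|u|^2$, there is $r_*>0$ such that $\frac{1-\varepsilon}2|u_J|_H^2\le\Delta(x)$ for $|u|\le r_*$.

Take $\chi(t)=(1-\varepsilon)t\,\omega(t)$, where $\omega(t)=(1+t^2/r^2)^{-\beta/2}$ and $\beta\sqrt d\,\|H\|=\lambda$. Choose $r>0$ so small that $\omega(r_*)^2\|H\|\le2s$.

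We have $0\le-t\omega'(t)\le\beta$. For $u_j\neq0$, it follows that
$$0\le|u_j|\big(\omega(u_j)-\omega(|u|)\big)\le\beta|u_j|\log(|u|/|u_j|)\le\beta|u|.$$
So $\varphi(x)$ is within $\beta\sqrt d\,|u|$ of $(1-\varepsilon)\omega(|u|)u_J$. Both vectors have norm at most $|u|$, and hence
$$\tfrac12|\varphi(x)|_H^2\le\tfrac12(1-\varepsilon)^2\omega(|u|)^2|u_J|_H^2+\lambda|u|^2.$$
The first term on the right is at most $(1-\varepsilon)\Delta(x)$. This follows from the choice of $r_*$ when $|u|\le r_*$, and from the choice of $r$ otherwise. We conclude using $\varepsilon\Delta\ge2\lambda|u|^2$. ∎

A *test* consists of positive rationals $\eta,K$ and a finite list $\mathbf h_1,\dots,\mathbf h_p\in\prod_g\mathcal H_g^0$. It defines the perturbation $\mathbf h_\vartheta=\sum_k\vartheta_k\mathbf h_k$, where $\vartheta\sim N(0,\eta^{-1}I)$ is independent of everything else. There are countably many tests.

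**Lemma D.2.** For each $\delta>0$, there is a test such that every sequence of centralized algorithms, run on $\mathbf f+\tau\mathbf h_\vartheta$, satisfies
$$\liminf_T\ \mathbb E\min(R_T/\sqrt T,K)\ge\kappa-\delta.$$

*Proof.* We will choose $\eta$, then $\varepsilon$, then $\zeta\le\min(\varepsilon,1/2)$, then $K$. The constants $C$ do not depend on these choices.

Take $\varphi$ from Lemma D.1. By Lemma B.1, choose $h_{g,0}\in\mathcal H_g^0$ within $\zeta$ of $1$ in $C^2$. For $j\in J_g$, choose $h_{g,j}\in\mathcal H_g^0$ within $\zeta$ of $\varphi_j$. Perturb output $g$ by
$$\tau\Big(a_gh_{g,0}+\sum_{j\in J_g}\theta_{g,j}h_{g,j}\Big),$$
so that $\vartheta=(a_g,\theta_g)_g$. Put $b=H^{-1}\sum_g\theta_g$.

*Regret.* The perturbed objective $\tilde f$ satisfies
$$\tilde f(x)-\tilde f(x^*)=-\Delta(x)+\tau b^\top H\varphi(x)+\tau e(x),\qquad |e(x)|\le C\zeta|\vartheta||u|.$$
For fixed $\vartheta$ and large $T$, we have $x^*+\tau b\in\mathcal D$. Evaluating there gives
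$$\max\tilde f-\tilde f(x^*)\ge\tau^2\big(\tfrac12|b|_H^2-C\varepsilon|\vartheta|^2-o(1)\big).$$
Since $\zeta^2/\lambda\le C\varepsilon$, we also have $\tau|e(x)|\le\frac\lambda2|u|^2+C\varepsilon\tau^2|\vartheta|^2$. Lemma D.1 then gives, for all $x$,
$$\max\tilde f-\tilde f(x)\ge\tfrac12|\varphi(x)-\tau b|_H^2+\tfrac\lambda2|u|^2-\tau^2\big(C\varepsilon|\vartheta|^2+o(1)\big).$$
The $o(1)$ term depends on $\vartheta$, but not on $x$ or on the algorithm.

Let $\bar\varphi$ be the average of $\varphi(x^1),\dots,\varphi(x^T)$, and set
$$S_0=\tau^2\sum_t(\varphi(x^t)-\bar\varphi)(\varphi(x^t)-\bar\varphi)^\top,\qquad Q=\tau^2\sum_t|x^t-x^*|^2.$$
Note that $S_0\preceq QI$. Summing over $t$ and using $T\tau^4=1$ yields
$$R_T/\sqrt T\ge Y_0+Y_1-C\varepsilon|\vartheta|^2-o(1), \tag{9}$$
where $Y_0=\frac12\operatorname{tr}(HS_0)+\frac\lambda2Q$ and $Y_1=\frac12|\bar\varphi/\tau-b|_H^2$.

*Posterior.* Condition on the full history $\mathcal F_T$, including the algorithm's randomness. The query rule contributes no factor depending on $\vartheta$ to the likelihood. The vectors $(a_g,\theta_g)$ are therefore independent Gaussians, with precision matrices
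$$\Pi_g=\eta I+\tau^2\sigma_g^{-2}\sum_th_g(x^t)h_g(x^t)^\top,\qquad h_g=(h_{g,0},(h_{g,j})_{j\in J_g}).$$
The marginal precision of $\theta_g$ has quadratic form $v\mapsto\min_a(a,v)^\top\Pi_g(a,v)$.

Given $v\in\mathbb R^{J_g}$, choose $a$ so that $q=(a,v)\cdot h_g$ equals $-v\cdot\bar\varphi$ at $x^*$. Since $h_{g,0}(x^*)\ge1/2$, we have $|a|\le C|v|$. The function $q-v\cdot(\varphi-\bar\varphi)$ vanishes at $x^*$ and is $C\zeta|v|$-Lipschitz. Hence
$$\tau^2\sum_tq(x^t)^2\le\big(\sqrt{v^\top S_0v}+C\zeta|v|\sqrt Q\big)^2\le v^\top S_0v+C\zeta Q|v|^2.$$
It follows that $\operatorname{Cov}(\theta_g\mid\mathcal F_T)\succeq\sigma_g^2S_{J_g}^{-1}$, where $S=S_0+C(\eta+\zeta Q)I$.

Thus $\mu=\frac12\operatorname{tr}(H\operatorname{Cov}(b\mid\mathcal F_T))$ is at least the second term of $\Phi_H(S)$. Choose $\zeta$ small enough relative to $\lambda$ that $Y_0\ge\frac12\operatorname{tr}(HS)-C\eta$. Then
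$$Y_0+\mu\ge\kappa-C\eta. \tag{10}$$
We also have $\mu\le C/\eta$, because $\Pi_g\succeq\eta I$.

*Truncation.* Anderson's inequality says that a centered Gaussian measure gives a symmetric convex set at least as much mass as any translate of it. Given $\mathcal F_T$, the variable $Y_1$ therefore stochastically dominates $X=\frac12|b-\mathbb E[b\mid\mathcal F_T]|_H^2$. The latter has conditional mean $\mu$ and conditional second moment at most $3\mu^2$.

With $K'=K-\kappa>0$, the inequality $\min(X,K')\ge X-X^2/K'$ gives
$$\mathbb E[\min(Y_0+Y_1,K)\mid\mathcal F_T]\ge\min(Y_0,\kappa)+\mu-3\mu^2/K'.$$
Combine this with (9) and (10). The $o(1)$ term can be capped at $K$, so bounded convergence gives
$$\liminf_T\ \mathbb E\min(R_T/\sqrt T,K)\ge\kappa-C\eta-C\varepsilon/\eta-C/(\eta^2K').$$
Choosing the parameters in the stated order finishes the proof. ∎

*Proof of Theorem 5.2.* Fix the algorithms and $\delta>0$. For a given test, let $\varrho_T(\mathbf u)$ be the expectation of $\min(R_T/\sqrt T,K)$ when the output functions are $\mathbf u$.

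By Lemmas B.2 and D.2, $\Gamma$ is, up to a null set, a countable disjoint union of Borel sets $\Gamma'$, each with a single test for which
$$\liminf_T\ \mathbb E_\vartheta\,\varrho_T(\mathbf f+\tau\mathbf h_\vartheta)\ge\kappa-\delta\qquad\text{for all }\mathbf f\in\Gamma'.$$
When $J=\emptyset$, we have $\kappa=0$ and any test works.

Draw $\mathbf f$ from the prior and put $\mathbf f'=\mathbf f+\tau\mathbf h_\vartheta$. By (G2), the law of $\mathbf f'$ tends to that of $\mathbf f$ in total variation. Moreover, $\mathbb E|\mathbf 1_{\Gamma'}(\mathbf f')-\mathbf 1_{\Gamma'}(\mathbf f)|\to0$. To see this, approximate the indicator in $L^1$ of the prior by a bounded continuous function, and use the total variation convergence together with $\mathbf f'\to\mathbf f$.

Since $0\le\varrho_T\le K$, it follows that
$$\mathbb E[\mathbf 1_{\Gamma'}(\mathbf f)\varrho_T(\mathbf f)]=\mathbb E[\mathbf 1_{\Gamma'}(\mathbf f')\varrho_T(\mathbf f')]+o(1)=\mathbb E[\mathbf 1_{\Gamma'}(\mathbf f)\varrho_T(\mathbf f')]+o(1).$$
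Fatou's lemma gives $\liminf_T\mathbb E[R_T\mathbf 1_{\Gamma'}]/\sqrt T\ge\mathbb E[(\kappa-\delta)\mathbf 1_{\Gamma'}]$. Sum over the sets $\Gamma'$, using Fatou's lemma again, and let $\delta\to0$.

If the almost sure claim failed, there would be $\delta>0$, $T_0$ and a set $\Gamma$ of positive probability on which $\mathbb E[R_T\mid\mathbf f]\le(\kappa-\delta)\sqrt T$ for all $T\ge T_0$. This contradicts the bound just proved. ∎

## E Necessity of the Feedback Condition

*Proof of Theorem 5.3.* Let $\mathcal R$ be the set of outputs read in $A$. No arc enters $A$, so $W_g\subseteq A$ for all $g\in\mathcal R$. By induction on time, the actions of $A$ are determined by $(f_g)_{g\in\mathcal R}$, the noise, the random seeds and the record of incoming messages.

Let $\zeta=1/(100\sqrt d)$. For each $j\in U$, choose $g(j)\notin\mathcal R$ with $j\in W_{g(j)}$. By Lemma B.1, choose $\psi_j\in\mathcal H^0_{g(j)}$ within $\zeta$ of $x\mapsto x_j$ in $C^2$. These functions are linearly independent. Placing $\psi_j$ in coordinate $g(j)$, use (G3) to write
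$$\mathbf f=\mathbf f^0+\sum_{j\in U}\xi_j\psi_j.$$
The functions $(f_g)_{g\in\mathcal R}$ do not depend on $\xi$.

Let $x^\circ$ be the center of $\mathcal D$. Let $\mathcal G$ be the event that $f$ is within $\zeta$ of $-\frac12|x-x^\circ|^2$ in $C^2$. By Lemma B.1 and (G1), $p=\Pr(\mathcal G)>0$.

Fix $\varepsilon\le1/100$. On $\mathcal G$, any $x$ with $\Delta(x)\le\varepsilon$ satisfies $\frac12|x-x^\circ|^2\le\varepsilon+2\zeta$, so it lies within $1/4$ of $x^\circ$. A step of length $\sqrt\varepsilon$ along the gradient stays in $\mathcal D$. Since $\|\nabla^2f\|\le2$, we obtain $\sqrt\varepsilon\,|\nabla f(x)|-\varepsilon\le\varepsilon$, that is,
$$|\nabla f(x)|\le2\sqrt\varepsilon. \tag{11}$$

Fix $t$, and condition on $\mathbf f^0$, the noise and the seeds. Suppose that $\xi$ and $\xi'$ produce the same record, and that both lead to $\mathcal G\cap\{\Delta(x^t)\le\varepsilon\}$. Denote their objectives by $f,f'$ and their queries at time $t$ by $x,x'$. Then $x_U=x'_U$, and
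$$\nabla f'(x')-\nabla f(x)=(\xi'-\xi)-(x'-x)+e,\qquad |e|\le\zeta|x'-x|+\zeta\sqrt d\,|\xi'-\xi|.$$
The vectors $\xi'-\xi$ and $x'-x$ have disjoint supports. The gradient difference therefore has norm at least $\frac12|\xi'-\xi|$. By (11), $|\xi'-\xi|\le8\sqrt\varepsilon$.

There are at most $2^B$ records, and $\xi$ has a bounded density on $\mathbb R^U$. Hence
$$\Pr\big(\mathcal G,\ \Delta(x^t)\le\varepsilon\big)\le C\,2^B\varepsilon^{|U|/2}.$$
Take $\varepsilon=c\,4^{-B/|U|}$, with $c$ small enough that this is at most $p/2$. Then $\mathbb E\Delta(x^t)\ge p\varepsilon/2$ for every $t$. Summing over $t$ proves the theorem. ∎
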